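# A short proof of the Berry–Esseen bound for Student's statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bentkus and Götze bounded the Kolmogorov distance between Student's statistic of an i.i.d. sample and the normal law by a tail probability and truncated first and third moments, provided that their truncation level is positive. We give a short, self-contained proof of this theorem. After the sample is weighted by the square of one observation, a single application of Stein's equation gives the normal approximation for a slightly perturbed statistic. Markov's inequality then removes the perturbation. A brief supplement covers independent observations with different distributions, zero means and finite variances. The constants are absolute, but we do not compute them.

*Key words and phrases.* Student's statistic, self-normalized sums, Berry–Esseen bound, Stein's method, zero biasing.

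## 1. Introduction and results

Let $X_1,\dots,X_N$, $N\ge2$, be independent real random variables. Put

$$\overline X=\frac1N\sum_{i=1}^N X_i,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(X_i-\overline X)^2,\qquad t=\overline X/\hat\sigma,$$

with $t=0$ when $\hat\sigma=0$. We are concerned with

$$\delta_N=\sup_x|\mathbf P\{\sqrt N\,t<x\}-\Phi(x)|,$$

where $\Phi$ is the standard normal distribution function. The letter $c$ denotes absolute constants, which may change from line to line. The bounds below are known, and the contribution of this note is their proof. The most familiar one is the following.

**Theorem 1.1.** *If the $X_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, then*

$$\delta_N\le c\,\sigma^{-3}N^{-1/2}\,\mathbf E|X_1|^3.$$

Since $t$ is scale invariant, this is contained in the next statement.

**Theorem 1.2.** *If the $X_i$ are independent with mean zero and $\sum_i\mathbf EX_i^2=1$, then*

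$$\delta_N\le c\sum_{i=1}^N\mathbf E\min\{X_i^2,|X_i|^3\}.$$

The main theorem concerns i.i.d. observations and requires no moments. Following Bentkus and Götze (1996), define $a\ge0$ by

$$a^2=\sup\{b\ge0:\ m(b)\ge b\},\qquad\text{where } m(b)=\mathbf EX_1^2\mathbf I\{X_1^2\le bN\}.$$

**Lemma 1.3.** *The number $a$ is finite, and $m(a^2)=a^2$.*

When $a>0$, the variables

$$Y_i=\frac{X_i}{a\sqrt N}\,\mathbf I\{X_i^2\le a^2N\}$$

therefore satisfy

$$|Y_i|\le1,\qquad \sum_{i=1}^N\mathbf EY_i^2=1.\tag{1.1}$$

**Theorem 1.4.** *If the $X_i$ are i.i.d. and $a>0$, then*

$$\delta_N\le N\mathbf P\{X_1^2>a^2N\}+cN|\mathbf EY_1|+cN\mathbf E|Y_1|^3.$$

This is Theorem 1.4 of Bentkus and Götze (1996), with the coefficient of the first term lowered from 2 to 1.

**Remark.** The proofs also give all three theorems with the self-normalized sum $\sum_iX_i/(\sum_iX_i^2)^{1/2}$, where $0/0=0$, in place of $\sqrt N\,t$.

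The rate $N^{-1/2}$ under a third moment goes back to Chibisov (1980) and Slavova (1985). Bentkus and Götze (1996) proved Theorems 1.1 and 1.4, and the i.i.d. case of Theorem 1.2, through a chain of expansions of the characteristic function. Bentkus, Bloznelis and Götze (1996) treated different distributions. Shao (2005) used Stein's method and concentration inequalities to obtain a self-normalized form of Theorem 1.2 with the explicit constants 10.2 and 25. We make no attempt to match these. Pinelis (2011), building on ideas of Novak and Nagaev, linearized the denominator and applied the classical Berry–Esseen theorem, which gives small constants at the price of higher moments. Leung, Shao and Zhang (2023) handle general Studentized statistics with an exponential randomized concentration inequality.

The argument closest to ours is that of Zhang (2021), who treats locally dependent variables and recovers the independent case. He applies Stein's equation directly to the sum divided by a clipped denominator, as we do, and our estimate (2.8) is essentially the independent case of his Lemma 4.2. A smooth form of the clipping is already used by Bentkus and Götze. Zhang then needs a separate randomized concentration inequality, his Proposition 4.4, proved with test functions that depend on the random denominator.

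Our proof dispenses with that step. The squares of the self-normalized observations sum to one, so in an i.i.d. sample, weighting by $N$ times one of them leaves the law of the self-normalized sum unchanged. We keep this weight throughout and never linearize the denominator. Stein's equation then shows that a perturbed statistic is nearly normal (Lemma 2.1), and this conclusion itself supplies the bound on small intervals needed to remove the perturbation (Lemma 2.2). We use no characteristic functions, induction, exponential moments or classical Berry–Esseen theorem.

Several ingredients come from the theory of ordinary sums. The differential equation is due to Stein (1972). The perturbation is modeled on the zero-bias coupling of Goldstein and Reinert (1997), and the analogue of Lemma 2.1 for ordinary sums is standard. Bounding concentration by restricting a summand to the size of the Lyapunov ratio is a device found in Ho and Chen (1978) and Chen and Shao (2001); see Chen, Goldstein and Shao (2011), Chapter 3. The relation between $t$ and the self-normalized sum is classical [Efron (1969)].

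## 2. Proofs

**Proof of Lemma 1.3.** The variable $b^{-1}X_1^2\mathbf I\{X_1^2\le bN\}$ is at most $N$ and tends to zero as $b\to\infty$. Hence $m(b)/b\to0$, and $a<\infty$. Since $m$ is nondecreasing, $m(a^2)\ge b$ whenever $m(b)\ge b$, so $m(a^2)\ge a^2$. For every $b>a^2$ we have $m(a^2)\le m(b)<b$, so $m(a^2)\le a^2$. □

Now let $Y_1,\dots,Y_N$ be any i.i.d. variables satisfying (1.1), and put

$$\beta=N\mathbf E|Y_1|^3,\qquad \varepsilon=N|\mathbf EY_1|+\beta.$$

Hölder's inequality gives $\beta\ge N^{-1/2}$. Our aim is to bound a Kolmogorov distance by $c\varepsilon$, so we may assume $\varepsilon\le1$. Constants implied by $O(\cdot)$ are absolute.

Let

$$g(q)=\bigl(\min\{\max\{q,\tfrac14\},4\}\bigr)^{-1/2}.$$

This function takes values in $[\frac12,2]$ and has Lipschitz constant 4. We single out one observation and write

$$Y=Y_1,\qquad S=\sum_{i=1}^NY_i-Y,\qquad Q=\sum_{i=1}^NY_i^2,\qquad G=g(Q),\qquad G_0=g(Q-Y^2).$$

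Since $\operatorname{Var}S\le1$, $|\mathbf ES|\le1$ and $\operatorname{Var}Q\le N\mathbf EY^4$, we have

$$\mathbf E|S|\le2,\qquad \mathbf E(Q-1)^2\le\beta,\qquad |G-G_0|\le4Y^2.\tag{2.1}$$

With $U$ uniform on $[0,1]$ and independent of the sample, define

$$W=G(S+Y),\qquad W^*=G(S+UY),\qquad W_0=G_0S.$$

Thus $W$ is the self-normalized sum whenever $\frac14\le Q\le4$, and $W_0$ is independent of $Y$.

Define a probability measure $\widetilde{\mathbf P}$ by

$$\widetilde{\mathbf E}Z=N\,\mathbf EY^2Z.$$

It changes only the law of $Y$. The variables $Y_2,\dots,Y_N,U$ keep their joint law and remain independent of $Y$. In particular,

$$\widetilde{\mathbf E}|Y|=\beta,\qquad \widetilde{\mathbf E}|YS|\le2\beta.\tag{2.2}$$

Both $G$ and $W$ are symmetric functions of the sample, and $|qg(q)^2-1|\le(q-1)^2$ for $q\ge0$. Hence, for every measurable $h$ with $|h|\le1$,

$$\widetilde{\mathbf E}\,G^2h(W)=\mathbf E\,QG^2h(W)=\mathbf Eh(W)+O(\beta).\tag{2.3}$$

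This is where self-normalization helps. The error is controlled by $\mathbf E(Q-1)^2$, whereas dropping the factor $G^2$ would bring in $\mathbf E|Q-1|$.

**Lemma 2.1.** *Uniformly in $x$,*

$$\widetilde{\mathbf E}\,G^2\mathbf I\{W^*<x\}=\Phi(x)+O(\varepsilon).$$

**Proof.** Fix $x$, let $\varphi=\Phi'$, and set

$$f(w)=\frac{\Phi(\min\{w,x\})\,\Phi(-\max\{w,x\})}{\varphi(w)},\qquad h(w)=wf(w).$$

The function $f$ is continuous and piecewise smooth. Its right derivative satisfies Stein's equation

$$f'(w)-h(w)=\mathbf I\{w<x\}-\Phi(x).\tag{2.4}$$

Moreover,

$$0\le f(w)\le\frac{\Phi(-|w|)}{\varphi(w)}=\int_0^\infty e^{-|w|u-u^2/2}\,du\le\min\{2,1/|w|\}.$$

Therefore $|f|\le2$, $|h|\le1$ and $|f'|\le2$, and so

$$|uf(us)-vf(vs)|\le2|u-v|(1+|vs|)\qquad\text{for all real }u,v,s.\tag{2.5}$$

We compute $\mathbf Eh(W)$ in two ways. First, (2.5) with $s=1$ gives $|h(W^*)-h(W)|\le4|Y|(3+2|S|)$. By (2.3) and (2.2),

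$$\mathbf Eh(W)=\widetilde{\mathbf E}\,G^2h(W^*)+O(\beta).\tag{2.6}$$

Second, symmetry and the identity $f(W)-f(GS)=GY\int_0^1f'(G(S+uY))\,du$ give

$$\mathbf Eh(W)=N\mathbf E\,YGf(W)=\widetilde{\mathbf E}\,G^2f'(W^*)+N\mathbf E\,YGf(GS).\tag{2.7}$$

By (2.5) and (2.1), $Gf(GS)$ differs from $G_0f(G_0S)$ by at most $8Y^2(1+2|S|)$. The variable $G_0f(G_0S)$ is bounded by 4 and independent of $Y$. Hence

$$|N\mathbf E\,YGf(GS)|\le4N|\mathbf EY|+8\,\widetilde{\mathbf E}\,|Y|(1+2|S|)=O(\varepsilon).\tag{2.8}$$

Subtracting (2.6) from (2.7) and using (2.4), we obtain

$$\widetilde{\mathbf E}\,G^2\bigl(\mathbf I\{W^*<x\}-\Phi(x)\bigr)=O(\varepsilon).$$

Finally, $\widetilde{\mathbf E}G^2=1+O(\beta)$ by (2.3). □

**Lemma 2.2.** *Uniformly in $x$,*

$$\mathbf P\{W<x\}=\Phi(x)+O(\varepsilon).$$

**Proof.** Since $4G^2\ge1$ and $\Phi$ is Lipschitz, Lemma 2.1 implies

$$\widetilde{\mathbf P}\{|W^*-x|\le r\}\le c(r+\varepsilon),\qquad r\ge0.\tag{2.9}$$

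The event $B=\{|YS|>1\}$ satisfies $\widetilde{\mathbf P}(B)\le2\beta$ by (2.2), and

$$\max\{|W-W_0|,|W^*-W_0|\}\le2|Y|+4Y^2|S|\le6|Y|\quad\text{outside }B.\tag{2.10}$$

By Markov's inequality, $\widetilde{\mathbf P}\{|Y|\le2\beta\}\ge\frac12$. As $Y$ and $W_0$ are independent, it follows that, for every $r\ge0$,

$$
\begin{aligned}
\tfrac12\widetilde{\mathbf P}\{|W_0-x|\le r\}
&\le\widetilde{\mathbf P}\{|W_0-x|\le r,\ |Y|\le2\beta\}\\
&\le\widetilde{\mathbf P}\{|W^*-x|\le r+12\beta\}+2\beta\le c(r+\varepsilon).
\end{aligned}
$$

Conditioning on $Y$ and taking $r=6|Y|$, we get

$$\widetilde{\mathbf P}\{|W_0-x|\le6|Y|\}\le c(\widetilde{\mathbf E}|Y|+\varepsilon)=O(\varepsilon).\tag{2.11}$$

If exactly one of $W$ and $W^*$ is less than $x$, then $x$ lies between them. In that case (2.10) shows that either $B$ occurs or $|W_0-x|\le6|Y|$. Since $G^2\le4$,

$$\widetilde{\mathbf E}\,G^2\mathbf I\{W<x\}=\widetilde{\mathbf E}\,G^2\mathbf I\{W^*<x\}+O(\varepsilon).$$

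Apply (2.3) on the left and Lemma 2.1 on the right. □

**Proof of Theorem 1.4.** Let $T$ be the statistic $\sqrt N\,t$ computed from $Y_1,\dots,Y_N$, and let

$$A=\{\tfrac14\le Q\le4,\ |W|\le N^{1/6}\}.$$

By (2.1), Lemma 2.2 and the bound $\Phi(-N^{1/6})\le cN^{-1/2}\le c\beta$, we have $\mathbf P(A^c)=O(\varepsilon)$. On $A$ we have $W^2/N\le N^{-2/3}<\frac34$, so the sample variance $Q(1-W^2/N)/N$ of the $Y_i$ is positive, and

$$T=\frac{W}{\sqrt{1-W^2/N}},\qquad |T-W|\le\frac{2|W|^3}{N}\le\frac2{\sqrt N}\le2\beta.$$

Here we used $(1-u)^{-1/2}\le1+2u$ for $0\le u\le\frac34$. Lemma 2.2 at the points $x\pm2\beta$ now yields

$$\sup_x|\mathbf P\{T<x\}-\Phi(x)|\le c\varepsilon.\tag{2.12}$$

For the $Y_i$ of Theorem 1.4, scale invariance gives $T=\sqrt N\,t$ unless some $X_i^2$ exceeds $a^2N$. That event has probability at most $N\mathbf P\{X_1^2>a^2N\}$. □

This completes the proof of the main theorem. What follows is needed only for Theorems 1.1 and 1.2.

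**Proof of Theorem 1.2 in the i.i.d. case, and of Theorem 1.1.** Write $L=\sum_i\mathbf E\min\{X_i^2,|X_i|^3\}$. We may assume $L\le\frac14$. Then

$$\sum_i\mathbf EX_i^2\mathbf I\{|X_i|>\tfrac12\}\le2L,\qquad b:=\Bigl(\sum_i\mathbf EX_i^2\mathbf I\{|X_i|\le\tfrac12\}\Bigr)^{1/2}\ge\tfrac12.$$

The variables $Y_i=b^{-1}X_i\mathbf I\{|X_i|\le\frac12\}$ satisfy (1.1). Using $\mathbf EX_i=0$, we see that each of

$$\sum_i\mathbf P\{|X_i|>\tfrac12\},\qquad\sum_i|\mathbf EY_i|,\qquad\sum_i\mathbf E|Y_i|^3$$

is at most $8L$. Thus (2.12) gives $\delta_N\le cL$. Theorem 1.1 follows on replacing $X_i$ by $X_i/(\sigma\sqrt N)$. □

**Proof of Theorem 1.2 in the general case.** The preceding truncation does not require equal distributions. It therefore suffices to prove (2.12) for independent $Y_i$ satisfying (1.1), with

$$\beta=\sum_i\mathbf E|Y_i|^3,\qquad\varepsilon=\sum_i|\mathbf EY_i|+\beta\le1.$$

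Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Take $Y=Y_J$, and keep the other definitions. Since $\mathbf EY^2=1/N$, we still have $\beta\ge N^{-1/2}$. Given $J$, the variable $Y$ is independent of $(S,G_0)$, and $\mathbf E(|S|\mid J)\le2$. Thus (2.1) and (2.2) hold. Averaging over $J$ replaces symmetry in (2.3) and (2.7). Conditioning on $J$ gives (2.8) with $\sum_i|\mathbf EY_i|$ in place of $N|\mathbf EY|$. Hence Lemma 2.1, (2.9) and (2.10) remain valid, and only (2.11) needs a new argument.

Put $K=\sum_iY_i^2\mathbf I\{|Y_i|\le2\beta\}$. Then $\mathbf EK=\widetilde{\mathbf P}\{|Y|\le2\beta\}\ge\frac12$ and $\operatorname{Var}K\le2\beta^2$. Since $|W-W^*|\le2|Y|$, it follows from (2.9) that

$$
\begin{aligned}
\tfrac12\mathbf P\{|W-x|\le r\}
&\le\mathbf EK\mathbf I\{|W-x|\le r\}+2\beta\\
&=\widetilde{\mathbf P}\{|W-x|\le r,\ |Y|\le2\beta\}+2\beta\le c(r+\varepsilon).
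\end{aligned}
$$

Let $S^{(i)}=\sum_{j\ne i}Y_j$, $W^{(i)}=g(Q-Y_i^2)S^{(i)}$ and $\mu_i=\mathbf E|Y_i|$. The event $\{|Y_i|\le2\mu_i\}$ is independent of $W^{(i)}$ and has probability at least $\frac12$. By (2.10) with $J=i$,

$$\tfrac12\mathbf P\{|W^{(i)}-x|\le r\}\le\mathbf P\{|W-x|\le r+12\mu_i\}+\mathbf P\{|Y_iS^{(i)}|>1\}\le c(r+\mu_i+\varepsilon).$$

Conditioning on $Y_i$ and using $\mu_i\mathbf EY_i^2\le\mathbf E|Y_i|^3$, we conclude that

$$
\begin{aligned}
\widetilde{\mathbf P}\{|W_0-x|\le6|Y|\}
&=\sum_i\mathbf EY_i^2\mathbf I\{|W^{(i)}-x|\le6|Y_i|\}\\
&\le c\sum_i\mathbf EY_i^2(|Y_i|+\mu_i+\varepsilon)=O(\varepsilon).
\end{aligned}
$$

This is (2.11). Lemma 2.2 and (2.12) follow from it as before. □

## References

Bentkus, V., Bloznelis, M. and Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *J. Theoret. Probab.* **9** 765–796.

Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* **24** 491–503.

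Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry–Esseen bound via Stein's method. *Probab. Theory Related Fields* **120** 236–254.

Chibisov, D. M. (1980). Asymptotic expansion for the distribution of a statistic admitting a stochastic expansion I. *Theory Probab. Appl.* **25** 732–744.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

Ho, S.-T. and Chen, L. H. Y. (1978). An $L_p$ bound for the remainder in a combinatorial central limit theorem. *Ann. Probab.* **6** 231–249.

Leung, D., Shao, Q.-M. and Zhang, L. (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.

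Pinelis, I. (2011). On the Berry–Esseen bound for the Student statistic. arXiv:1101.3286.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's Method and Applications* (A. D. Barbour and L. H. Y. Chen, eds.) 143–155. Singapore Univ. Press, Singapore.

Slavova, V. V. (1985). On the Berry–Esseen bound for Student's statistic. In *Stability Problems for Stochastic Models. Lecture Notes in Math.* **1155**. Springer, Berlin.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

Zhang, Z.-S. (2021). Berry–Esseen bounds for self-normalized sums of local dependent random variables. arXiv:2104.03683.
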